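# Multi-Positive and Unlabeled Learning with a Bounded Number of Labels per Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-positive and unlabeled (MPU) learning, a $k$-class classifier is trained from unlabeled data and labeled examples of $k-1$ positive classes. The original analysis of this problem requires the number of labels in each class to grow polynomially with $k$. We determine exactly when it need not grow at all: if and only if the hypothesis class has finite *DS dimension per label*, denoted by $\Delta$. For arbitrary known class priors, $O(\Delta\ln(1/\epsilon)/\epsilon)$ labels per positive class give risk $O(R^*)+\epsilon$, where $R^*$ is the best risk in the class. On realizable data, unknown priors cost at most $O(\ln k/\epsilon)$ more labels per class. For linear classifiers in $\mathbb R^d$ the optimal number of labels per class is $\Theta(d\ln(1/\epsilon)/\epsilon)$. A learner with labels from all $k$ classes but no unlabeled data needs $\Omega(dk/\epsilon)$ per class.

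## 1 Introduction

Supervised classification assumes labeled examples of every class. In positive and unlabeled (PU) learning one class has none, and unlabeled data must stand in for it. [Xu *et al.*, 2017] formulated the multi-class version, MPU learning. One of their examples is a security system that enrolls several people from photographs and then sees unlabeled faces, some belonging to strangers. In such applications the number of labels of a class is fixed at enrollment. It is unrelated to how often the class occurs, and it does not grow when more classes are added.

Several lines of work bear on this problem. For two classes, [Liu *et al.*, 2002] and [Mansouri and Ben-David, 2025] gave sample bounds in terms of the VC dimension. [Niu *et al.*, 2016] showed, by comparing upper bounds, that PU learning can be preferable to supervised learning. For $k$ classes, with $n_j$ labels in class $j$ and $n_u$ unlabeled examples, [Xu *et al.*, 2017] gave a surrogate generalization bound of order $k^2(\sum_j n_j^{-1/2}+n_u^{-1/2})$. This is $k\sqrt k$ times their supervised bound when the sample sizes are comparable. Later work developed unbiased risk estimators [Shu *et al.*, 2020; Zhang *et al.*, 2020] and methods for unknown priors [Garg *et al.*, 2022]. For i.i.d. labeled data, the DS dimension [Daniely and Shalev-Shwartz, 2014] characterizes multi-class learnability [Brukhim *et al.*, 2022] and the optimal realizable rate [Pabbaraju, 2026]. With i.i.d. labels, unlabeled data are known to help under particular marginal distributions [Darnstädt *et al.*, 2013; Golovnev *et al.*, 2019].

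These results do not say whether a fixed number $n$ of labels per class suffices as $k$ grows. The bound of [Xu *et al.*, 2017] is small only when $n\gg k^6$. Subsampling or reweighting the data to apply the i.i.d. theory loses the factor by which the most frequent class is under-sampled, which can be of order $k$. We will see that this loss is unavoidable without unlabeled data.

In this paper we show that unlabeled data remove the loss. The relevant parameter $\Delta$ is the largest ratio between the DS dimension of a subproblem and its number of labels. Up to one logarithm and a multiple of the best risk in the class, our learner has risk of order

$$\Delta\Big(\sum_{j=1}^{k-1}\frac{\pi_j}{n_j}+\frac{k}{n_u}\Big),$$

where $\pi_j$ are the class priors. Only the unlabeled sample has to grow with $k$. We prove that finite $\Delta$ is necessary for every hypothesis class. For linear classifiers we obtain the exact rate, and a minimax separation from supervised learning that is linear in $k$ and favors MPU learning.

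## 2 Problem Formulation

Let $\mathcal Y$ be a countable label set containing the negative label $0$, and let $H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. A *task* is a distribution $P$ on $\mathcal X\times\mathcal Y$ that uses finitely many positive labels, which we name $1,\dots,k-1$. Its class priors are $\pi_j$, its class-conditional distributions are $P_j$, and its marginal is $P_X$. The learner receives $n_j\ge2$ examples from $P_j$ for each positive class and $n_u$ examples from $P_X$, all independent.

The risk is $R(f)=P(f(x)\ne y)$, and $R^*=\inf_{h\in H}R(h)$. A task is *realizable* if some $h\in H$ has risk zero. Learners may be randomized and improper. We make the usual measurability assumptions. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 2.1 The DS Dimension per Label

Two vectors are *neighbors in direction $i$* if they differ exactly in coordinate $i$. A finite nonempty set $B\subseteq\mathcal Y^N$ is a *pseudo-cube* of dimension $N$ if each member has a neighbor in $B$ in every direction.

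For a finite nonempty $S\subseteq\mathcal Y$, let $\dim(S)$ be the supremum of all $N$ for which there are $x_1,\dots,x_N$ such that

$$\{(h(x_1),\dots,h(x_N)):h\in H\}\cap S^N$$

contains a pseudo-cube. This is the DS dimension of $H$ when only labels in $S$ may be used. Define

$$\Delta=\max\Big\{1,\ \sup_S\frac{\dim(S)}{|S|}\Big\}.\tag{1}$$

For linear classifiers in $\mathbb R^d$ we will show $\Delta\le d+1$, whatever the number of labels.

### 2.2 Guide Construction

Put $m_j=\lfloor n_j/2\rfloor$ and take two disjoint subsamples $Z'_j$ and $Z_j$ of size $m_j$ from class $j$. The first is used to train classifiers that only separate the classes within a given group.

**Lemma 1.** *Let $G$ be a set of positive classes and let $0<p_j\le1/2$ for $j\in G$. From $(Z'_j)_{j\in G}$ and $(p_j)_{j\in G}$ one can construct a random classifier $g:\mathcal X\to G$ such that, for every $h\in H$,*

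$$\sum_{j\in G}p_jm_j\,E\,P_j(g(x)\ne j)\le C\Big(\Delta|G|+\sum_{j\in G}p_jm_j\,P_j(h(x)\ne j)\Big).$$

A ranking $\sigma$ of the positive classes divides them into groups $G_0,G_1,\dots$, where $G_t$ holds the ranks $2^t,\dots,2^{t+1}-1$. The last group may be incomplete. Let $g_t$ be the classifier of Lemma 1 for $G_t$, which we call its *guide*. We also set $G_{-1}=\{0\}$ and $g_{-1}\equiv0$.

The *true ranking* $\sigma^*$ sorts the classes by decreasing $\pi_j/m_j$. For its groups, write $\omega_t=\max_{j\in G_t}\pi_j/m_j$.

### 2.3 Selection of a Hypothesis

A *candidate* is a pair $\theta=(h,\sigma)$ with $h\in H$. Its *level* at $x$ is $\ell_\theta(x)=t$ if $h(x)=g_t(x)$, where the guides are those of $\sigma$. If there is no such $t$, the level is $\infty$.

Let $U$ consist of the unlabeled sample and the query point, and put $m=n_u+1$. For candidates $\theta=(h,\sigma)$ and $\theta'=(h',\sigma')$, define

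$$L(\theta,\theta')=\frac1m\#\{x\in U:\ h(x)\ne h'(x),\ \ell_{\theta'}(x)\le\ell_\theta(x)\},$$

$$\hat R(h)=\sum_{j=1}^{k-1}\frac{\pi_j}{m_j}\#\{x\in Z_j:h(x)\ne j\},$$

$$J(\theta)=4\hat R(h)+\max_{\theta'}\big[L(\theta,\theta')-4\hat R(h')\big].\tag{2}$$

Each disagreement is charged to the candidate with the larger level, and to both in a tie. Consequently,

$$\frac1m\#\{x\in U:h(x)\ne h'(x)\}\le L(\theta,\theta')+L(\theta',\theta)\le J(\theta)+J(\theta').\tag{3}$$

The reason for this rule is that the few examples of a frequent class cannot locate its boundaries with all the rare classes. Under our rule, group $G_t$ only has to be distinguished from about $2^{t+1}$ classes. Its own examples suffice for that.

> **Algorithm 1** MPU learning by ranked comparison
>
> **Input:** labeled samples, unlabeled sample, query point $x$.
>
> 1. *If the priors are known*, use the candidates $(h,\sigma^*)$ with $h\in H$. Train $g_t$ with $p_j=\pi_j/(2\omega_tm_j)$.
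> 2. *If the priors are unknown*, use all $(h,\sigma)$ such that $h$ is correct on every $Z_j$, so that $\hat R(h)=0$. Train one guide for each set of positive classes, with $p_j=1/2$.
> 3. Choose a minimizer $(\hat h,\hat\sigma)$ of $J$, in a way that depends on $U$ only as a multiset.
>
> **Output:** $\hat f(x)=\hat h(x)$.

The extrema exist because $L$ and $\hat R$ take finitely many values.

The rule is related to that of [Liu *et al.*, 2002], which picks a consistent binary hypothesis labeling the fewest unlabeled points positive. Its min-max form is modeled on minimum-distance estimation [Devroye and Lugosi, 2001]. Restricting attention to learned lists of labels is an idea from [Brukhim *et al.*, 2022; Cohen *et al.*, 2025].

## 3 Theoretical Analysis

We now state the upper and lower bounds. All proofs are in Appendices A–F.

By (3), it suffices to show that one good candidate has small $J$. This takes two lemmas about *partial* binary functions, which may be undefined at some points. A class of such functions shatters a set if it realizes every binary pattern there without undefined values, and its VC dimension is defined accordingly.

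The first lemma bounds the complexity of the competitors that a group must face.

**Lemma 2.** *Fix a ranking and its guides, and let $G$ be any set of at most $2^t$ positive labels. For $h\in H$ and $(x,j)\in\mathcal X\times G$, let*

$$\phi_h(x,j)=\begin{cases}0,&h(x)=j,\\ 1,&h(x)\ne j\text{ and }h(x)\in\{g_{-1}(x),\dots,g_t(x)\},\\ \text{undefined},&\text{otherwise.}\end{cases}$$

*Then $\{\phi_h:h\in H\}$ has VC dimension at most $C\Delta2^t$.*

Natarajan's counting lemma would lose a factor logarithmic in the list length, which would bring back a dependence on $k$. The proof avoids this by using the geometric growth of the groups.

The second lemma transfers accuracy on the labeled samples to the unlabeled sample. In the analysis, the points of $U$ carry their hidden labels, so $U$ is an i.i.d. sample from $P$.

**Lemma 3.** *Let $G$ be a set of positive classes with total prior $\pi(G)$. Let $\Phi$ be a fixed union of $M$ partial classes on $\mathcal X\times G$, each of VC dimension at most $D$, where $D\ge1$. Define*

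$$a(\phi)=\frac1m\#\{(x,y)\in U:y\in G,\ \phi(x,y)=1\},$$

$$b(\phi)=\sum_{j\in G}\frac{\pi_j}{m_j}\#\{x\in Z_j:\phi(x,j)\text{ is }1\text{ or undefined}\}.$$

*With $\gamma=2\max_{j\in G}\pi_j/m_j+1/m$,*

$$E\sup_{\phi\in\Phi}[a(\phi)-4b(\phi)]\le C\gamma\Big(|G|+\ln M+D\ln\Big(e+\frac{\pi(G)}{\gamma D}\Big)\Big).$$

Summing over the groups gives our upper bounds. Write

$$\tau=\sum_{j=1}^{k-1}\frac{\pi_j}{n_j}+\frac k{n_u},\qquad \psi(z)=z\ln\Big(e+\frac1z\Big).$$

**Theorem 1.** *For every $H$ with $\Delta<\infty$ and every task, Algorithm 1 with known priors satisfies*

$$E\,R(\hat f)\le C\big(R^*+\psi(\Delta\tau)\big).$$

**Theorem 2.** *For every $H$ with $\Delta<\infty$ and every realizable task, Algorithm 1 with unknown priors satisfies*

$$E\,R(\hat f)\le C\big(\psi(\Delta\tau)+\tau\ln k\big).$$

If all $n_j=n$ and $n_u\ge kn$, then $\tau\le2/n$, however unbalanced the priors are. Theorem 2 also lets one recover the priors from further unlabeled data, since $\sum_j|P_X(\hat f=j)-\pi_j|\le2R(\hat f)$.

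The converse holds even for learners with much more information.

**Theorem 3.** *Suppose that $\dim(S)\ge r|S|$ for some $S$ and some integer $r\ge100$. Consider any learner that receives the priors, the marginal $P_X$, and $n$ examples of every class, including the negative one. On some realizable task its expected risk is at least $c\min\{1,r/n\}$.*

Let $n_H(\epsilon)$ be the least $n$ such that some learner with known priors and $n$ labels per positive class has expected risk at most $\epsilon$ on all realizable tasks. The number of unlabeled examples may depend on $k$, but $n$ may not. Theorems 1 and 3 give the characterization.

**Corollary 1.** *$n_H(\epsilon)$ is finite for all $\epsilon>0$ if and only if $\Delta<\infty$. If $100<\Delta<\infty$ and $\epsilon$ is below an absolute constant, then*

$$c\,\frac\Delta\epsilon\le n_H(\epsilon)\le C\,\frac{\Delta}{\epsilon}\ln\frac1\epsilon .$$

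## 4 Linear Classifiers

A linear classifier on $\mathbb R^d$ predicts $\arg\max_j(\langle w_j,x\rangle+b_j)$ over a finite ordered set of labels, with ties resolved by that order. The discriminant functions of [Xu *et al.*, 2017] are of this form.

**Theorem 4.** *Let $H$ be the class of linear classifiers on $\mathbb R^d$, where $d\ge4$. In (b)–(d) the learner is arbitrary and knows the priors.*

*(a) $\Delta\le d+1$.*

*(b) Fix any priors with $\pi_0\ge1/2$. Even if it knows $P_X$, an MPU learner has, on some realizable task with these priors, expected risk at least*

$$c\sum_{j=1}^{k-1}\pi_j\min\{1,\psi(d/n_j)\}.$$

*(c) Fix any priors with $\pi_i\ge1/2$ for some class $i$, positive or negative. Suppose the learner has $n_i$ examples of class $i$ and $n_u$ unlabeled examples, with $n_i+n_u\ge1$, and knows $P_j$ exactly for every $j\ne i$. On some realizable task with these priors its expected risk is at least*

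$$c\sum_{j\ne i}\min\Big\{\pi_j,\frac d{n_i+n_u}\Big\}.$$

*(d) Let $k\ge4$ be even. Suppose the learner knows $P_X$ and has $n$ examples of every class. On some task with $R^*\le1/2$ its expected risk is at least $\frac23\big(1-\frac{4n}{k-2}\big)$.*

### 4.1 Sharpness of Theorem 1

Take $\pi_0=1/2$, arbitrary positive priors, $n_j=n\ge d$ and $n_u\ge kn$. By (a), (b) and Theorem 1, the minimax realizable risk is

$$\Theta\Big(\frac dn\ln\Big(e+\frac nd\Big)\Big)$$

for every $k$. By Theorem 2, the same rate is attained without the priors when $\ln k\le d$.

Part (c), with $i=0$, $n_0=0$, $\pi_0=1/2$ and equal positive priors, shows that $\Omega(dk/\epsilon)$ unlabeled examples are necessary. Part (d) shows that no guarantee with a $k$-independent number of labels can have a factor below $4/3$ in front of $R^*$. In particular, Theorem 1 cannot be turned into an excess-risk bound.

### 4.2 Comparison with Supervised Learning

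Let one class have prior $1/2$ and let the others be equally likely. By (c) with $n_u=0$, a supervised learner with $n$ labels from each of the $k$ classes needs $n=\Omega(dk/\epsilon)$. Algorithm 1 needs $n=O(d\ln(1/\epsilon)/\epsilon)$ and no negative labels.

A gap remains if both learners may allocate their labels freely. Let all classes but one have prior $1/k^2$, and let $\epsilon\le c/k$. By (c), supervised learning needs $\Omega(dk/\epsilon)$ labels in total. Theorem 1 with $n_j$ proportional to $\sqrt{\pi_j}$ needs only $O(d\ln(1/\epsilon)/\epsilon)$ in total, because $\sum_j\sqrt{\pi_j}\le2$.

## 5 Conclusion

With known priors, a number of labels per class that is independent of $k$ suffices for realizable MPU learning exactly when the DS dimension per label is finite. For linear classifiers the resulting rate is optimal, and at fixed accuracy it saves a factor of order $k$ over every supervised learner. The results are information-theoretic, and Algorithm 1 is not computationally efficient. We have not determined the best constant in front of $R^*$, or whether the term $\tau\ln k$ is needed when the priors are unknown.

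## A Proof of Lemma 1

We use one-inclusion prediction [Haussler *et al.*, 1994] in a noise-tolerant form. Related guarantees for i.i.d. data appear in [Long, 1999; Li *et al.*, 2026].

For a finite $W\subseteq\mathcal Y^N$, let $\mathrm{DS}(W)$ be the largest dimension of a pseudo-cube in a coordinate projection of $W$. A *line* in direction $i$ is a maximal subset of $W$ whose members agree outside coordinate $i$. The density theorem of [Pabbaraju, 2026] states that

$$\sum_e(|e|-1)\le\mathrm{DS}(W)\,|W|,$$

where $e$ ranges over the lines in all directions. Let $\deg_W(y)$ be the number of directions in which $y$ has a neighbor in $W$. Since $|e|\le2(|e|-1)$ for $|e|\ge2$,

$$\sum_{y\in W}\deg_W(y)\le2\,\mathrm{DS}(W)\,|W|.\tag{4}$$

A *rule* for $W$ guesses each coordinate of $y\in W$ from the other coordinates. We need two standard facts.

**Fact A.** *If every nonempty $V\subseteq W$ contains a $y$ with $\deg_V(y)\le\beta(y)$, then some rule makes at most $\beta(y)$ mistakes on each $y\in W$.*

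To see this, remove such vectors one at a time, and on each line guess the member removed last. A mistake on $y$ in direction $i$ means that $y$ still had a neighbor in that direction when it was removed.

**Fact B.** *Let $Y$ be uniform on a pseudo-cube, with its coordinates revealed in a fixed order. Suppose that $l$ prescribed coordinates are each guessed before they are revealed. The probability of at most $b$ mistakes is at most $3^b(2/3)^l$.*

Indeed, given all other coordinates, $Y_i$ is uniform on at least two values. Each guess is therefore wrong with conditional probability at least $1/2$. Hence $E\,3^{-\text{mistakes}}\le(2/3)^l$, and Markov's inequality applies.

Now fix $x_1,\dots,x_N$ and put $D=\Delta|G|$. For $y\in G^N$, let

$$\rho(y)=\min_{h\in H}\#\{i:h(x_i)\ne y_i\}.$$

**Step 1: $\mathrm{DS}(\{y:\rho(y)\le r\})\le C(D+r)$.** Projections of pseudo-cubes are pseudo-cubes. It thus suffices to bound $l$ when a projection of this set contains a pseudo-cube $B$ of dimension $4l$ with $l>r$. Each $y\in B$ agrees with some hypothesis outside a set $I(y)$ of at most $r$ coordinates.

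For each set of coordinates, consider the restrictions of $H$ to that set that take values in $G$. By (4) and Fact A, we can fix a rule for them with at most $2D$ mistakes. Order the $4l$ coordinates at random. For $i=l+1,\dots,2l$, guess the $i$-th coordinate by the rule for the set of the first $i$ coordinates, guessing arbitrarily if the rule does not apply.

Fix $y\in B$. The first $2l$ coordinates avoid $I(y)$ with probability at least $((2l-r)/(4l))^r\ge4^{-r}$. Given this event, the $i$-th coordinate is uniform among the first $i$, so its guess is wrong with probability at most $2D/i$. The expected number of mistakes is then at most $2D$, so with probability at least $1/2$ there are at most $4D$. Averaging over $y$ and using Fact B,

$$\tfrac12\,4^{-r}\le3^{4D}(2/3)^l .$$

Hence $l\le C(D+r)$.

**Step 2: some rule for $G^N$ makes at most $C(D+\rho(y))$ mistakes on each $y$.** For a nonempty $V\subseteq G^N$ and an integer $s$, let

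$$V_s=\{y\in V:2^s\le D+\rho(y)<2^{s+2}\}.$$

Each $y\in V$ lies in two of these sets. The values of $\rho$ at neighbors differ by at most one, and $D\ge1$, so any two neighbors lie in a common $V_s$. Step 1 gives $\mathrm{DS}(V_s)\le C2^s$ for nonempty $V_s$. By (4),

$$\sum_{y\in V}\deg_V(y)\le\sum_s\sum_{y\in V_s}\deg_{V_s}(y)\le C\sum_s2^s|V_s|\le C\sum_{y\in V}(D+\rho(y)).$$

Some $y\in V$ therefore has $\deg_V(y)\le C(D+\rho(y))$, and Fact A applies.

**Step 3: the classifier.** Keep each example of $Z'_j$ independently with probability $p_j$, and let $K_j$ be the number kept. To compute $g(x)$, append $x$ to the kept examples, apply a uniformly random permutation, and guess the label of $x$ by the rule of Step 2. The permutation is drawn once and used for all $x$.

Let $e_j(K)$ be the expected error on class $j$ given the counts $K$, and let $\mathbf 1_j$ be the $j$-th unit vector. Apply the rule at every position of a randomly permuted sample with counts $K$. A given example of class $j$ is guessed wrongly with probability $e_j(K-\mathbf 1_j)$. By Step 2,

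$$\sum_jK_j\,e_j(K-\mathbf 1_j)\le C\Big(D+\sum_jK_jP_j(h(x)\ne j)\Big).\tag{5}$$

Chebyshev's inequality gives $\Pr(K_j>3m_j/4)\le4/m_j$. Shifting the index in the binomial sum, we obtain

$$E[K_j\,e_j(K-\mathbf 1_j)]=\frac{p_j}{1-p_j}E[(m_j-K_j)e_j(K)]\ge\frac{p_jm_j}4E\,e_j(K)-p_j .$$

Taking expectations in (5) and using $\sum_jp_j\le D$ proves the lemma. ∎

## B Proof of Lemma 2

Write $\binom N{\le D}=\sum_{i\le D}\binom Ni$. The bounds $\binom N{\le D}\le(eN/D)^D$ for $D\le N$ and $\log_2(ez)\le2\sqrt z$ for $z\ge1$ imply

$$\log_2\binom N{\le D}\le2\sqrt{DN}.\tag{6}$$

This also holds trivially for $D>N$.

We use the disambiguation argument of [Alon *et al.*, 2021, Theorem 12] in the following form, and recall its proof.

**Fact C.** *Let $\Phi$ be a partial class of VC dimension at most $D$ on at most $N$ points. There is a family of at most $2^{3D^{1/4}N^{3/4}}$ total functions that contains an extension of every $\phi\in\Phi$.*

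Let $s(\Psi)$ be the number of sets shattered by $\Psi\subseteq\Phi$, and let $\Psi_{i,v}$ be the subclass with value $v$ at point $i$. Then $s(\Psi)\ge s(\Psi_{i,0})+s(\Psi_{i,1})$. This is because neither subclass shatters a set containing $i$, and if both shatter $A$, then $\Psi$ shatters both $A$ and $A\cup\{i\}$.

To extend $\phi$, start with $\Psi=\Phi$ and visit the points in order. At $i$, let $v$ maximize $s(\Psi_{i,v})$, with ties broken in a fixed way. If $\phi(i)=1-v$, output $1-v$ and replace $\Psi$ by $\Psi_{i,1-v}$. Otherwise output $v$.

Each replacement at least halves $s(\Psi)$, and $\Psi$ always contains $\phi$. By (6) there are at most $2\sqrt{DN}$ replacements. Their positions determine the output, so a second use of (6) proves Fact C.

Now suppose that $(x_i,j_i)_{i\le N}$ is shattered by the functions $\phi_h$. Define vectors $a^u=(g_u(x_i))_i$ for $-1\le u\le t$, and $a^{t+1}=(j_i)_i$. The vectors $a^{-1},\dots,a^u$ together use a set $S_u$ of at most $2^{u+1}$ labels.

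We construct sets $F_u\subseteq S_u^N$ with the following property: for every $h\in H$, some $v\in F_u$ satisfies $v_i=h(x_i)$ whenever $h(x_i)\in\{a_i^{-1},\dots,a_i^u\}$.

Start with $F_{-1}=\{a^{-1}\}$. Given $v\in F_{u-1}$, consider the coordinates with $v_i\ne a_i^u$. On them, each $h$ defines a partial binary function that records whether $h(x_i)$ is $v_i$ or $a_i^u$, and is undefined if it is neither. A shattered set yields a pseudo-cube with labels in $S_u$, so this class has VC dimension at most $\Delta2^{u+1}$.

Apply Fact C, translate the extensions back into labels, and keep $v_i$ on the other coordinates. Let $F_u$ collect the resulting vectors over all $v$. For every $h$ and $v$, one of them agrees with $h$ wherever $h(x_i)\in\{v_i,a_i^u\}$, so the property is preserved. Moreover,

$$\log_2|F_u|\le\log_2|F_{u-1}|+3(\Delta2^{u+1})^{1/4}N^{3/4}.$$

The hypotheses that witness the shattering give $2^N$ distinct vectors $(h(x_i))_i$. Each has its $i$-th entry in $\{a_i^{-1},\dots,a_i^{t+1}\}$ for all $i$, and so belongs to $F_{t+1}$. Therefore

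$$N\le3N^{3/4}\sum_{u=0}^{t+1}(\Delta2^{u+1})^{1/4}\le19N^{3/4}(\Delta2^{t+2})^{1/4},$$

which gives $N\le C\Delta2^t$. ∎

## C Proof of Lemma 3

Put $\lambda=1/\gamma$, $\kappa=\lambda/m\le1$ and $\nu=\lambda\pi(G)$. Form a labeled sample $T$ by keeping each example of $Z_j$, for $j\in G$, independently with probability $\lambda\pi_j/m_j\le1/2$. Since $1-p\ge e^{-2p}$ on $[0,1/2]$, each $\phi$ satisfies

$$\Pr(\phi=0\text{ on }T\mid(Z_j)_j)\ge e^{-2\lambda b(\phi)}.$$

Let $A$ range over the subsamples of $U$ whose labels lie in $G$. Since $\ln(1+\kappa)\ge\kappa/2$,

$$e^{\lambda a(\phi)/2}\le(1+\kappa)^{ma(\phi)}=\sum_A\kappa^{|A|}\,\mathbb 1[\phi=1\text{ on }A].$$

Let $F(T,A)$ indicate that some $\phi\in\Phi$ equals $0$ on $T$ and $1$ on $A$. Multiplying the two estimates, taking the supremum over $\phi$, and then taking expectations gives

$$E\exp\Big(\frac\lambda2\sup_\phi[a(\phi)-4b(\phi)]\Big)\le E\sum_A\kappa^{|A|}F(T,A).\tag{7}$$

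We next replace the binomial class counts of $T$ by Poisson counts. For $p\le1/2$ and $0\le l\le n$,

$$\frac{\Pr(\mathrm{Bin}(n,p)=l)}{\Pr(\mathrm{Poi}(np)=l)}=\frac{n!\,e^n}{n^n}\Pr\big(\mathrm{Poi}(n(1-p))=n-l\big)\le e\sqrt n\cdot\sqrt{2/n}<4.$$

Here we used Stirling's bound, and the fact that a Poisson variable of mean $\mu$ has no atom larger than $\mu^{-1/2}$. At the cost of a factor $4^{|G|}$ on the right of (7), we may thus let $T$ consist of $\mathrm{Poi}(\nu)$ i.i.d. draws from $Q=P(\cdot\mid y\in G)$, independent of $U$.

Let $q(l,r)=E\,F(T,A)$ for independent $T\sim Q^l$ and $A\sim Q^r$. Since $\binom mr(\kappa\pi(G))^r\le\nu^r/r!$, the right side of (7) is at most

$$4^{|G|}\sum_{l,r\ge0}e^{-\nu}\frac{\nu^{l+r}}{l!\,r!}q(l,r)=4^{|G|}\sum_{N\ge0}e^{-\nu}\frac{\nu^N}{N!}\sum_{r=0}^N\binom Nrq(N-r,r).$$

By symmetry, the inner sum is the expected number of fully defined patterns of $\Phi$ on $N$ i.i.d. points. Sauer's lemma, applied to those patterns, bounds it by $M\binom N{\le D}$. For $N\sim\mathrm{Poi}(\nu)$,

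$$E\binom N{\le D}=\sum_{i\le D}\frac{\nu^i}{i!}\le e^D\max\{1,\nu/D\}^D.$$

Jensen's inequality now gives

$$E\sup_\phi[a(\phi)-4b(\phi)]\le2\gamma\big(|G|\ln4+\ln M+D+D\ln\max\{1,\nu/D\}\big).$$

Since $\nu=\pi(G)/\gamma$, the lemma follows. ∎

## D Proofs of Theorems 1 and 2

Fix $h^*\in H$, with $R(h^*)=0$ in the case of Theorem 2. Then $\theta^*=(h^*,\sigma^*)$ is almost surely a candidate. Below, $G_t$ and $g_t$ refer to $\sigma^*$.

The points of $U$ are exchangeable and the algorithm treats them symmetrically. Hence $E\,R(\hat f)$ is the expected error rate of $\hat h$ on $U$. By (3) and the minimality of the chosen candidate,

$$E\,R(\hat f)\le R(h^*)+2E\,J(\theta^*).\tag{8}$$

Consider a point $(x,y)\in U$ counted in $L(\theta^*,\theta')$. It cannot have $h^*(x)=y=0$, since then $\ell_{\theta'}(x)\le-1$ would force $h'(x)=0=h^*(x)$. So one of the following holds:

1. $h^*(x)\ne y$.
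2. $y\in G_t$ for some $t\ge0$, and $g_t(x)\ne y$.
3. $y\in G_t$ for some $t\ge0$, and $h^*(x)=g_t(x)=y$. In this case $h'(x)\ne y$ and $\ell_{\theta'}(x)\le t$.

Let $\Phi_t$ consist of the functions of Lemma 2 on $\mathcal X\times G_t$, formed from all $h\in H$ and the guides of all rankings allowed by the algorithm. In case 3, the function belonging to $\theta'$ equals $1$ at $(x,y)$.

Let $a_t$ and $b_t$ be the quantities of Lemma 3 for $G_t$. The values $b_t$ of the functions belonging to $\theta'$ sum to $\hat R(h')$. Also $E\hat R(h^*)\le R(h^*)$. Therefore

$$E\,J(\theta^*)\le5R(h^*)+\sum_{t\ge0}\sum_{j\in G_t}\pi_jE\,P_j(g_t(x)\ne j)+\sum_{t\ge0}E\sup_{\phi\in\Phi_t}[a_t(\phi)-4b_t(\phi)].\tag{9}$$

Put $\gamma_t=2\omega_t+1/m$. The number $\omega_t$ is the $2^t$-th largest value of $\pi_j/m_j$. For $t\ge1$, it follows that $2^t\omega_t$ is at most twice the sum of the values with ranks in $(2^{t-1},2^t]$. Since $m_j\ge n_j/3$ and $\sum_t2^t\le2k$,

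$$\sum_t2^t\gamma_t\le4\sum_{j=1}^{k-1}\frac{\pi_j}{m_j}+\frac{2k}m\le12\tau.\tag{10}$$

**The guides.** With known priors, $\pi_j=2\omega_tp_jm_j$ for $j\in G_t$, so Lemma 1 gives

$$\sum_{j\in G_t}\pi_jE\,P_j(g_t(x)\ne j)\le C\Big(\Delta2^t\omega_t+\sum_{j\in G_t}\pi_jP_j(h^*(x)\ne j)\Big).$$

With unknown priors, $\pi_j\le2\omega_tp_jm_j$ and $h^*$ makes no errors, so the same inequality holds. By (10), the middle term of (9) is at most $C(\Delta\tau+R(h^*))$.

**The competitors.** Condition on all the guides, which are independent of $U$ and of the samples $Z_j$. By Lemma 2, $\Phi_t$ is a union of $M_t$ classes of VC dimension at most $D_t=C\Delta2^t$, and $|G_t|\le D_t$. With known priors, $M_t=1$. With unknown priors, only the first $2^{t+1}-1$ positions of a ranking matter, so $\ln M_t\le2^{t+1}\ln k$.

Let $A_t=\gamma_tD_t$ and $A=\sum_tA_t$, so that $A\le C\Delta\tau$ by (10). By Lemma 3 and the concavity of the logarithm, the last term of (9) is at most

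$$C\sum_tA_t\ln\Big(e+\frac{\pi(G_t)}{A_t}\Big)+C\sum_t\gamma_t\ln M_t\le C\psi(A)+C\sum_t\gamma_t\ln M_t .$$

The function $\psi$ is increasing and $\psi(z)/z$ is decreasing, so $\psi(A)\le C\psi(\Delta\tau)$. The remaining sum is zero with known priors, and at most $24\tau\ln k$ otherwise. Substituting into (9) and (8), and taking the infimum over $h^*$ for Theorem 1, proves both theorems. ∎

## E Proof of Theorem 3

Put $s=|S|$ and take a pseudo-cube of dimension $rs$ realized by $H$ with labels in $S$. Its points are necessarily distinct. Fixing one coordinate to a value that occurs there leaves a pseudo-cube on the other coordinates. We call this *pinning* the point.

While some label occurs in the current pseudo-cube and has no pinned point, pin a point to it. This stops within $s$ steps and leaves a pseudo-cube $B$ on $N\ge(r-1)s\ge99s$ free points.

Give each free point mass $\eta=\min\{1/(2N),1/(400ns)\}$, and divide the remaining mass equally among the pinned points. Label the free points by a uniformly random $Y\in B$. The task is realizable, $P_X$ does not depend on $Y$, and every class that occurs has prior at least $1/(2s)$. The priors are determined by the vector $K$ of label counts in $Y$, which has at most $\binom{N+s}s$ possible values.

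Let $T$ be the set of free points that appear in the labeled data. Each free point appears with probability at most $2ns\eta\le1/200$. Hence $|T|\le N/100$ with probability at least $1/2$.

The likelihood of a labeled data set with free points $T$ depends on $Y$ only through $Y_T$ and $K$. The learner's output can therefore be represented as $f(T,Y_T,K,\xi)$, where $\xi$ is independent of $(Y,T)$.

Fix $\xi$, a set $T_0$ with $|T_0|\le N/100$, and a count vector $K_0$. By Fact B with $T_0$ revealed first, the classifier $f(T_0,Y_{T_0},K_0,\xi)$ errs on at most $N/10$ free points with probability at most $3^{N/10}(2/3)^{0.99N}$.

Take a union bound over $T_0$ and $K_0$. The probability that $|T|\le N/100$ and the learner errs on at most $N/10$ free points is at most

$$\binom N{\le N/100}\binom{N+s}s3^{N/10}(2/3)^{0.99N}\le e^{(0.06+0.06+0.11-0.40)N}<\frac14 .$$

With probability at least $1/4$, the learner thus errs on more than $N/10$ free points. Its expected risk, averaged over $Y$, is at least $\eta N/40\ge c\min\{1,r/n\}$. ∎

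## F Proof of Theorem 4

**(a)** We use the minimum-norm idea behind the compression scheme of [Daniely and Shalev-Shwartz, 2014]. Let $B\subseteq S^N$ be a pseudo-cube realized on $x_1,\dots,x_N$, and put $p=(d+1)|S|$. For $y\in B$, consider the following system in $W=(w_j,b_j)_{j\in S}\in\mathbb R^p$:

$$\langle w_{y_i}-w_j,x_i\rangle+b_{y_i}-b_j\ge1\qquad(i\le N,\ j\in S\setminus\{y_i\}).$$

It is feasible. Starting from a classifier that realizes $y$, perturb the biases to remove ties, discard labels outside $S$, give any missing labels of $S$ very negative biases, and rescale.

Let $W_y$ be the solution of least norm, and choose $y$ to maximize $\|W_y\|$. By the KKT conditions and Carathéodory's theorem for cones, $W_y$ is the unique least-norm solution of at most $p$ of its constraints.

If $N>p$, some $x_i$ appears in none of these constraints. For a neighbor $y'$ in direction $i$, the vector $W_{y'}$ satisfies them and differs from $W_y$. Thus $\|W_{y'}\|>\|W_y\|$, a contradiction. Hence $\dim(S)\le p$.

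**A construction for (b) and (c).** Put $q=\lfloor d/2\rfloor-1\ge d/5$. For $j=0,\dots,k-1$, let $\Gamma_j$ be the curve

$$x(j,t)=(j,j^2,t,t^2,\dots,t^{2q}),\qquad t\in[0,1],$$

padded with a zero if $d$ is odd. Fix a class $i$. For each $j\ne i$, choose $q$ parameters $t_{j1},\dots,t_{jq}\in[0,1]$, and call the corresponding points of $\Gamma_j$ *holes*.

Give class $i$ score $0$ and priority in ties. At $x(j',t)$, give class $j\ne i$ the score

$$\prod_{l=1}^q(t-t_{jl})^2-2(j-j')^2,$$

which is affine in $x(j',t)$. This linear classifier assigns $i$ to all holes and to $x(i,0)$, and assigns $j$ to the rest of $\Gamma_j$. The tasks in (b) and (c) are therefore realizable.

**(b)** Take $i=0$. Let $M_j\ge2$ be the least integer with $M_j\ln(2M_j)\ge2n_j/q$. Then $1/M_j\ge c\min\{1,\psi(d/n_j)\}$.

On $\Gamma_j$ place $q$ disjoint blocks of $M_j+1$ points, each point of mass $\pi_j/(qM_j)$. In each block, make one uniformly random point a hole. The holes have total mass at most $1/2\le\pi_0$, and the remaining negative mass is put on $x(0,0)$. Neither the priors nor $P_X$ depend on the holes.

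In a block of class $j$, let $V$ be the number of positive points absent from the labeled sample. Then

$$EV=M_j\Big(1-\frac1{qM_j}\Big)^{n_j}\ge M_je^{-2n_j/(qM_j)}\ge\frac12 .$$

Absences are pairwise negatively correlated, so $\Pr(V\ge1)\ge(EV)^2/EV^2\ge EV/(1+EV)\ge1/3$, where $EV^2$ denotes $E[V^2]$.

Given the data, the hole is uniform among the $V+1$ unseen points of the block. If $V\ge1$, any prediction at such a point is wrong with probability at least $1/(V+1)$, so at least one point is misclassified in expectation. The $q$ blocks together contribute at least $\pi_j/(3M_j)$ to the expected risk. Summing over $j$ proves (b).

**(c)** For $j\ne i$, let $P_j$ be uniform in $t$ on $\Gamma_j$, and choose the holes independently from $P_j$. Give each hole on $\Gamma_j$ label $i$ and mass $\alpha_j/q$, where

$$\alpha_j=\min\Big\{\pi_j,\frac q{4(n_i+n_u)}\Big\}.$$

Since $\sum_{j\ne i}\alpha_j\le1/2\le\pi_i$, the remaining mass of class $i$ can be put on $x(i,0)$.

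A given hole is drawn, as a labeled or unlabeled example, with probability at most $(2n_i+n_u)\alpha_j/q\le1/2$. Conditionally on not being drawn, its position has law $P_j$ and is independent of the data.

Let $z_j=P_j(\hat f(x)=j)$. Since $\alpha_j\le\pi_j$, the risk incurred on $\Gamma_j$ is at least

$$\frac{\alpha_j}q\sum_{l=1}^q\Big(1-z_j+\mathbb 1[\hat f(x(j,t_{jl}))=j]\Big).$$

Each summand is nonnegative, and has conditional expectation $1$ when its hole is not drawn. The expected risk is therefore at least $\frac12\sum_{j\ne i}\alpha_j$.

**(d)** Put equal mass on the points $x(j,0)$ for $j=2,\dots,k-1$, and split them into $(k-2)/2$ pairs. In each pair, an independent fair coin gives one point $y_j=0$ and the other $y_j=1$. At $x(j,0)$, the label is $j$ with probability $1/3$ and $y_j$ with probability $2/3$. The priors and $P_X$ do not depend on the coins.

Give class $1$ score $0$, and give each class $j$ with $y_j=0$ the score $\frac12-(j-j')^2$ at $x(j',0)$. This linear classifier predicts $1$ where $y_j=1$ and $j$ where $y_j=0$. Its risk is $\frac12\cdot\frac13+\frac12\cdot\frac23=\frac12$.

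Only the samples of classes $0$ and $1$ depend on the coins, and they touch at most $2n$ pairs. At a point $x(j,0)$ of any other pair, the labels $0$, $1$ and $j$ each have conditional probability $1/3$ given the data. Every prediction there is wrong with probability at least $2/3$, which gives the bound. ∎

## References

[Alon *et al.*, 2021] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021. arXiv:2107.08444.

[Brukhim *et al.*, 2022] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[Cohen *et al.*, 2025] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

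[Darnstädt *et al.*, 2013] M. Darnstädt, H. U. Simon, and B. Szörényi. Unlabeled data does provably help. In *STACS*, 2013.

[Devroye and Lugosi, 2001] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[Garg *et al.*, 2022] S. Garg, S. Balakrishnan, and Z. C. Lipton. Domain adaptation under open set label shift. In *NeurIPS*, 2022.

[Golovnev *et al.*, 2019] A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.

[Haussler *et al.*, 1994] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[Li *et al.*, 2026] X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

[Liu *et al.*, 2002] B. Liu, W. S. Lee, P. S. Yu, and X. Li. Partially supervised classification of text documents. In *ICML*, 2002.

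[Long, 1999] P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37(3):337–354, 1999.

[Mansouri and Ben-David, 2025] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.

[Niu *et al.*, 2016] G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, and M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. In *NIPS*, 2016.

[Pabbaraju, 2026] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[Shu *et al.*, 2020] S. Shu, Z. Lin, Y. Yan, and L. Li. Learning from multi-class positive and unlabeled data. In *ICDM*, 2020.

[Xu *et al.*, 2017] Y. Xu, C. Xu, C. Xu, and D. Tao. Multi-positive and unlabeled learning. In *IJCAI*, 2017.

[Zhang *et al.*, 2020] Y.-J. Zhang, P. Zhao, L. Ma, and Z.-H. Zhou. An unbiased risk estimator for learning with augmented classes. In *NeurIPS*, 2020.
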